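\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{{\rm SO}(3)}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fL}{\mathfrak{L}}
\DeclareMathOperator{\cost}{cost}

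\title{Single-input approximate control of a quantum rigid rotor\\
in any time, up to its symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schr\"odinger equation on $\SO$ of a rigid molecule with arbitrary positive rotational constants and an arbitrary nonzero dipole, driven by one linearly polarized electric field of unconstrained amplitude. For every $T>0$ we determine the strong closure, in the unitary group of $L^2(\SO)$, of the propagators at time $T$. Up to the free evolution, it consists of all unitary operators that commute with an explicit compact group of symmetries. For the symmetric rotor with axial dipole, the large-time theorem of Chambrion and Pozzoli therefore holds in any time. For an asymmetric rotor whose dipole lies in no principal plane, the only constraint is the conservation of the angular momentum along the field.
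\end{abstract}

\section{Introduction}

\subsection{Physical model}
Let $(e_1,e_2,e_3)$ be the standard basis of $\R^3$ and let $\hat e_jv=e_j\times v$. A rigid molecule has configuration $R\in\SO$ and state $\psi\in L^2(\SO)$, the reference measure being the Haar measure. Rotations about the axes of the body are generated by the vector fields $X_j\psi(R)=\frac{d}{dt}\psi(Re^{t\hat e_j})|_{t=0}$. In an electric field of real intensity $u(t)$, directed along the laboratory axis $e_3$, the state obeys
\begin{equation}\label{eq:top}
\ii\dot\psi=(H_{\rm rot}+uH_z)\psi,\qquad
H_{\rm rot}=-\sum_{i,j=1}^3Q_{ij}X_iX_j,\qquad
H_z=-\langle R\delta,e_3\rangle .
\end{equation}
The matrix $Q$ is real, symmetric and positive definite, and its eigenvalues are the rotational constants. The vector $\delta\neq0$ is the dipole. We choose the body frame so that $\delta=|\delta|e_3$; thus $Q$ need not be diagonal.

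For $u\in L^1([0,T],\R)$, equation \eqref{eq:top} has a unitary propagator $\Upsilon^u_T$ \cite{BMS}, and Duhamel's formula gives
\begin{equation}\label{eq:L1}
\|\Upsilon^u_T-\Upsilon^v_T\|\le|\delta|\,\|u-v\|_{L^1}.
\end{equation}
We ask which operators can be approximated by $\Upsilon^u_T$ when $T$ is prescribed.

\subsection{Contribution and main results}
The answer is expressed through symmetries. Let
\[
\Gamma=\{g\in{\rm O}(3)\mid ge_3=e_3,\ gQg^{-1}=Q\}.
\]
We call the rotor \emph{axial} if $\Gamma\cong{\rm O}(2)$, that is, if it is a symmetric (or spherical) rotor with its dipole on a symmetry axis. Let $K$ be the compact group of transformations of $\SO$ generated by
\[
R\mapsto e^{t\hat e_3}gRg^{-1},\qquad t\in\R,\ g\in\Gamma,
\]
and, in the axial case only, by $R\mapsto R^{-1}$. It acts unitarily on $L^2(\SO)$. We denote by $\cU$ the group of all unitary operators that commute with this action.

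\begin{theorem}\label{THE_main}
Let $Q$ be positive definite, $\delta\ne0$ and $T>0$.
\begin{itemize}
\item[(i)] For every $u\in L^1([0,T],\R)$, one has $\Upsilon^u_T\in e^{-\ii TH_{\rm rot}}\cU$.
\item[(ii)] For every $V\in e^{-\ii TH_{\rm rot}}\cU$, every finite family $\psi_1,\dots,\psi_r\in L^2(\SO)$ and every $\eta>0$, there is a polynomial $u:[0,T]\to\R$ such that $\|\Upsilon^u_T\psi_j-V\psi_j\|<\eta$ for all $j$.
\end{itemize}
If the rotor is not axial, then $e^{-\ii TH_{\rm rot}}\cU=\cU$.
\end{theorem}

To make this concrete, let $\cH_m$, $m\in\mathbf Z$, be the space of states with $\psi(e^{t\hat e_3}R)=e^{\ii mt}\psi(R)$, and let $\cH_{k,m}\subset\cH_m$ be the subspace on which $-\ii X_3=k$.

\begin{proposition}\label{PRO_complement}
Let $T>0$.
\begin{itemize}
\item[(a)] A state $\psi_0$ can be steered arbitrarily close to $e^{-\ii TH_{\rm rot}}\psi_1$ in time $T$ if and only if $\langle\psi_0,\psi_0\circ\kappa\rangle=\langle\psi_1,\psi_1\circ\kappa\rangle$ for all $\kappa\in K$.
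\item[(b)] If the rotor is axial, any family of unitary operators of the spaces $\cH_{k,m}$, $|k|\le m$, can be strongly approximated, simultaneously, in time $T$.
\item[(c)] If the rotational constants are distinct and $\delta$ lies in no principal plane, the same holds for any family of unitary operators of the spaces $\cH_m$, $m\in\mathbf Z$. For every other rotor, a fixed unitary map intertwines the dynamics in $\cH_m$ and $\cH_{-m}$.
\end{itemize}
\end{proposition}

\subsection{A brief survey of the literature}
We refer to \cite{KLS} for the physics of controlled molecular rotation.

\subsubsection{Rotors in large time}
Our starting point is Theorem 1 of Chambrion and Pozzoli \cite{CP}, which concerns the axial rotor. They found that the dynamics in $\cH_{k,m}$, $\cH_{-k,-m}$, $\cH_{m,k}$ and $\cH_{-m,-k}$ determine each other. They also proved that one state in each $\cH_{k,m}$, $|k|\le m$, can be approximately steered by a common control. Their proof separates the spectral gaps with a static field and then uses resonant averaging, so the time cannot be prescribed.

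With three orthogonal fields, large-time controllability is studied in \cite{BCS} for linear molecules, in \cite{BPS} for symmetric ones, and in \cite{P} for asymmetric ones with almost every choice of constants. Finite subsystems of chiral molecules, driven by several polarizations, are treated in \cite{L}.

\subsubsection{Small-time control}
Large-time controllability does not imply small-time controllability \cite{BCT,BBS}. Fast control of phases was introduced by Duca and Nersesyan \cite{DN} and extended to closed manifolds in \cite{CP2}. Beauchard and Pozzoli obtained global small-time results, first on $\R^d$ by means of dilations \cite{BP1}, then by means of diffeomorphisms \cite{BP2}. The second method now applies on every closed connected manifold, with finitely many suitably designed potentials \cite{BDP}. On $\SO$ with a bi-invariant metric, Parada \cite{Pa} shows that seven potentials suffice. These results steer a single state and use several controls. For the one potential $H_z$, the saturation procedure of \cite{DN} stops at once, because it produces $|\nabla H_z|^2$ with one sign only.

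\subsubsection{Novelty of the contribution}
Theorem \ref{THE_main} strengthens \cite[Theorem 1]{CP} in three ways: the time is arbitrary, the rotor and its dipole are arbitrary, and the whole propagator is controlled. We know of no earlier global small-time result for \eqref{eq:top}, nor of a description of its reachable set for an asymmetric rotor, even in large time. Note that Proposition \ref{PRO_complement}(c) cannot be obtained by separating spectral gaps. Complex conjugation shows that $H_{\rm rot}+uH_z$ has the same spectrum in $\cH_m$ and $\cH_{-m}$ for every constant $u$.

The proof focuses the state onto the minimum of $H_z$, controls it there on a very short time scale, and brings it back by time reversal. This yields only part of $\cU$. The rest comes from repeating the construction at the maximum of $H_z$ and comparing the two.

Several ideas are borrowed. The detour through a regime where control is fast appears in \cite{BCC}, and the use of dilations to contract time is taken from \cite{BP1}; see also \cite{AKP} for quadratic Hamiltonians. Enlarging a cone of directions by conjugation and recurrence is a standard device of geometric control \cite{J}. Our focusing field produces the damped model of Caldirola and Kanai \cite{Ca,Ka}, which we analyse with a propagation observable, as in scattering theory \cite{DG}.

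\subsection{Content of the paper}
Section \ref{sec:tools} introduces a limit system at the minimum of $H_z$ and two controllability tests. Section \ref{sec:rotor} verifies their hypotheses and proves the main results. Basic facts on Weyl quantization and the metaplectic group \cite{F}, and on von Neumann algebras \cite{KR}, are used freely.

\section{Small-time controllability: a focusing approach}\label{sec:tools}

\subsection{Reachable operators and rescaling}
Rescale $u$ so that $|\delta|=1$, and set
\[
H=H_{\rm rot},\qquad n=R^{-1}e_3\in S^2,\qquad W=1+H_z=1-n_3 .
\]
Then $X_jn=n\times e_j$. We write $\langle df,df'\rangle=\sum Q_{ij}X_if\,X_jf'$ and $\|\nabla\varphi\|^2=\langle\varphi,H\varphi\rangle$. After a rotation of the body frame about $e_3$,
\[
Q=\begin{pmatrix}a&0&q_1\\0&b&q_2\\q_1&q_2&Q_{33}\end{pmatrix},
\qquad\text{with } q_2=0\text{ if }a=b .
\]
The rotor is axial exactly when $a=b$ and $q_1=0$. In all other cases
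\[
\Gamma=\{{\rm diag}(s_1,s_2,1)\mid s_j=\pm1,\ s_jq_j=q_j\}.
\]
The case $a=b$, $q_1\ne0$ is the Hess--Appelrot configuration of classical mechanics \cite{BBM}.

Closures are taken in the unitary group, for the strong topology. Let $\cR_T$ be the closure of the set of operators $e^{\ii\vartheta}\Upsilon^u_t$ with $t\le T$ and $\vartheta\in\R$. The free phase allows us to replace $H_z$ by $W$; it is removed in Section \ref{sec:proof}. We have $\cR_T\cR_{T'}\subset\cR_{T+T'}$, so $\cS=\bigcap_{T>0}\cR_T$ is a closed semigroup. By \cite[Theorem 2]{CP2}, as $\tau\downarrow0$,
\[
e^{-\ii(\tau H+sW)}\to e^{-\ii sW},\qquad
e^{-\ii sW/\sqrt\tau}e^{-\ii\tau H}e^{\ii sW/\sqrt\tau}\to e^{-\ii s^2\langle dW,dW\rangle}
\]
strongly. Hence
\begin{equation}\label{eq:kicks}
e^{\ii sW}\in\cS,\qquad e^{-\ii s^2\langle dW,dW\rangle}\in\cS\qquad(s\in\R).
\end{equation}
For an operator $\Lambda$, put $\bar\Lambda\psi=\overline{\Lambda\bar\psi}$. Since $H$ and $W$ are real, running a control backwards shows that
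\begin{equation}\label{eq:reverse}
\Lambda\in\cR_T\ \Longrightarrow\ \bar\Lambda^{-1}\in\cR_T .
\end{equation}

We use Euler angles $R=e^{\alpha\hat e_3}e^{\beta\hat e_2}e^{\gamma\hat e_3}$ and the operators $m=-\ii\partial_\alpha$, $k=-\ii\partial_\gamma$. With $\T=\R/2\pi\mathbf Z$, the functions
\[
x=2\sin(\beta/2)(-\cos\gamma,\sin\gamma),\qquad\theta=\alpha+\gamma
\]
form a smooth chart of $\{W<2\}$ onto $\{|x|<2\}\times\T$. In this chart
\[
W=|x|^2/2,\qquad (n_1,n_2)=(1-|x|^2/4)^{1/2}x,\qquad m=-\ii\partial_\theta,
\]
and the Haar measure is $dx\,d\theta/2\pi$. Let $\mathfrak H=L^2(\R^2\times\T)$. Define the isometry $I_\eps:L^2(\SO)\to\mathfrak H$ by $I_\eps\psi(y,\theta)=\eps\psi(\eps y,\theta)$, extended by zero. For a unitary $V$ on $L^2(\SO)$ put
\[
V^\eps=I_\eps VI_\eps^*+1-I_\eps I_\eps^* .
\]
The map $V\mapsto V^\eps$ is a homomorphism of unitary groups.

Let $\cD\subset\mathfrak H$ consist of the trigonometric polynomials in $\theta$ with coefficients in the Schwartz space. Let $p=-\ii\partial_y$, and let $\cP_d$ be the space of Weyl quantizations of real homogeneous polynomials of degree $d$ in $(y,p)$. Set
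\[
\cV_1=\cP_3\oplus m\cP_1,\qquad\cV_2=\cP_4\oplus m\cP_2,\qquad\cZ={\rm span}_\R\{1,m^2\}.
\]
In the chart, the Weyl symbol of $H$ is a quadratic form in the momenta and $m$, with coefficients depending on $x$, plus a function of $x$. At $x=0$, the $x$-components of $X_1,X_2,X_3$ are $\partial_{x_2},-\partial_{x_1},0$. In the variable $y=x/\eps$, Taylor expansion therefore gives
\begin{equation}\label{eq:taylor}
\eps^2H=P+\eps P_1+\eps^2P_2+O(\eps^3),\qquad \eps^{-2}W=w,
\end{equation}
where $P=bp_1^2+ap_2^2$, $w=|y|^2/2$, $P_1\in\cV_1$ and $P_2\in\cV_2\oplus\cZ$.

Apply the constant control $\eps^{-4}$ during the time $t\eps^2$. For $\varphi\in\cD$,
\begin{equation}\label{eq:dyson}
\big(e^{-\ii t(\eps^2H+\eps^{-2}W)}\big)^\eps\varphi=\varphi_0(t)+\eps\varphi_1(t)+\eps^2\varphi_2(t)+O(\eps^3),
\end{equation}
where $\ii\dot\varphi_l=(P+w)\varphi_l+\sum_{j=1}^lP_j\varphi_{l-j}$, with initial data $\varphi,0,0$. Indeed, the $\varphi_l$ remain in $\cD$. Multiply the expansion by a cutoff in $\eps y$ that is supported in the chart and equals $1$ near $0$. The result solves the exact equation up to $O(\eps^3)$ in norm, and Duhamel's formula gives \eqref{eq:dyson}.

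\subsection{The limit system and the cost of a direction}
A \emph{direction} is a symmetric operator $Z:\cD\to\cD$ that commutes with $m$ and is continuous for the Schwartz topology on each eigenspace of $m$.

\begin{definition}
Let $\cB$ be the set of unitary operators $U$ of $\mathfrak H$ for which there are $T_\eps\to0$ and $V_\eps\in\cR_{T_\eps}$ with $V_\eps^\eps\to U$ strongly as $\eps\to0$. For a direction $Z$, let $\cost(Z)\in[0,\infty]$ be the infimum of the $c>0$ such that, for every finite $F\subset\cD$,
\[
\limsup_{\eps\to0}\ \inf_{V\in\cR_{ct}}\ \max_{\varphi\in F}\|V^\eps\varphi-\varphi+\ii tZ\varphi\|=o(t)\qquad(t\downarrow0).
\]
Finally, let $\fL=\{Z\mid\cost(Z)=\cost(-Z)=0\}$.
\end{definition}

The set $\cB$ is a semigroup, and it is closed by a diagonal argument. We use the following form of Chernoff's theorem \cite[Chapter 1, Theorem 6.5]{EK}. If $U_j$ are unitary, $t_j\downarrow0$, and $(U_j-1)/t_j\to-\ii Z$ pointwise on a core of a self-adjoint operator $Z$, then $U_j^{\lfloor t/t_j\rfloor}\to e^{-\ii tZ}$ strongly for $t\ge0$.

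\begin{lemma}\label{lem:cost}
\begin{itemize}
\item[(a)] The cost is positively homogeneous, subadditive, and lower semicontinuous for pointwise convergence on $\cD$. It is invariant under conjugation by $U$ if $U$ and $U^{-1}$ belong to $\cB$ and map $\cD$ continuously to itself. In particular $\fL$ is a real vector space, closed under pointwise limits.
\item[(b)] If $Z$ is essentially self-adjoint, then $\cost(Z)=0$ if and only if $e^{-\ii tZ}\in\cB$ for all $t\ge0$.
\item[(c)] Suppose that $V_\eps\in\cR_{C\eps^2}$ and $V_\eps^\eps\varphi=\varphi-\ii\eps^jZ\varphi+o(\eps^j)$ for all $\varphi\in\cD$. Then $\cost(Z)=0$ if $j=1$, and $\cost(Z)\le C$ if $j=2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For subadditivity, compose an approximation of $1-\ii tZ'$ on $F$ with an approximation of $1-\ii tZ$ on $F\cup Z'F$. For conjugation, note that at fixed $t$ the duration and the error needed to implement $U^{\pm1}$ vanish as $\eps\to0$. The other properties follow directly from the definition.

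(b) One implication follows by differentiating $e^{-\ii tZ}\varphi$. Conversely, let $\cost(Z)=0$ and fix a countable subset of $\cD$ that spans a core. A diagonal argument gives $t_\eps,c_\eps\to0$ and $V_\eps\in\cR_{c_\eps t_\eps}$ such that $(V_\eps^\eps-1)/t_\eps\to-\ii Z$ on this core. The $\lfloor t/t_\eps\rfloor$-th power of $V_\eps$ lies in $\cR_{c_\eps t}$, and Chernoff's theorem applies.

(c) Let $U=V_\eps^\eps$ and $N=\lfloor t/\eps^j\rfloor$. For $l\le N$,
\[
\|(U^l-1)Z\varphi\|\le N\|(U-1)Z\varphi\|\le t\|Z^2\varphi\|+o(1).
\]
Thus $U^N\varphi-\varphi=\sum_{l<N}U^l(U-1)\varphi=-\ii tZ\varphi+O(t^2)+o(1)$ as $\eps\to0$. The duration of $V_\eps^N$ is at most $Ct\eps^{2-j}$.
\end{proof}

Call $Z\in\fL$ \emph{regular} if it is essentially self-adjoint and its unitary group acts smoothly on $\cD$. Differentiating $e^{\ii sZ}Z'e^{-\ii sZ}$ and using Lemma \ref{lem:cost}, we see that $\fL$ is then stable under $\ii[Z,\cdot\,]$. By the Jacobi identity, \emph{$\fL$ contains the Lie algebra generated by its regular elements}.

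Let $\mathfrak g\subset\cP_2$ be the Lie algebra generated by $P$ and $w$ for the bracket $\ii[\cdot,\cdot]$. Let $G$ be the corresponding connected subgroup of the metaplectic group. If $a=b$, then $\mathfrak g\cong\mathfrak{sl}_2(\R)$. If $a\ne b$, then $\mathfrak g$ contains $w$ and $by_1^2+ay_2^2$, hence $y_1^2$ and $y_2^2$. In that case $\mathfrak g\cong\mathfrak{sl}_2(\R)\oplus\mathfrak{sl}_2(\R)$ is spanned by the quadratic forms in $(y_1,p_1)$ and those in $(y_2,p_2)$. In both cases $\mathfrak g$ contains the oscillator $O=|p|^2+|y|^2$.

\begin{lemma}\label{lem:sign}
One has $G\subset\cB$ and $\mathfrak g\subset\fL$. Every direction of zero cost that is a polynomial in $(y,p,m)$ belongs to $\fL$.
\end{lemma}

\begin{proof}
If $Z$ has an orthonormal eigenbasis, then $e^{-\ii t_jZ}\to1$ strongly for some $t_j\to\infty$. A closed semigroup that contains $e^{-\ii tZ}$ for $t\ge0$ therefore contains it for all $t$. By \eqref{eq:kicks} and \eqref{eq:dyson}, $\cB$ thus contains the unitary groups of $w$ and $P+w$. These generate $G$, and $\mathfrak g\subset\fL$ follows.

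Let $Z$ be a polynomial of zero cost and let $N>\deg Z$. The conjugates
\[
Z_l=e^{\ii\pi lO/N}Ze^{-\ii\pi lO/N},\qquad0\le l<N,
\]
have zero cost, and their sum $Z'$ commutes with $O$ and $m$. The joint eigenspaces of $O$ and $m$ are finite-dimensional, so $Z'$ has an orthonormal eigenbasis in $\cD$. Recurrence and Lemma \ref{lem:cost}(b) give $\cost(-Z')=0$. Hence $-Z=-Z'+\sum_{l\ge1}Z_l$ has zero cost.
\end{proof}

\subsection{Two controllability tests}
The first test carries information from the limit system back to the rotor.

\begin{lemma}\label{lem:return}
Let $V$ be unitary on $L^2(\SO)$. Suppose that, for every $\eta>0$ and every finite subset $F$ of some total set, there are $\eps_j\to0$, $\Lambda_j\in\cR_\eta$, $U\in\cB$ and vectors $\chi_\psi\in\mathfrak H$ such that
\[
\limsup_j\|I_{\eps_j}\Lambda_j\psi-\chi_\psi\|\le\eta,\qquad
\limsup_j\big\|I_{\eps_j}\Lambda_j\overline{V\psi}-\overline{U\chi_\psi}\big\|\le\eta
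\qquad(\psi\in F).
\]
Then $V\in\cS$.
\end{lemma}

\begin{proof}
Take $V_\eps$ as in the definition of $U\in\cB$. Both $I_{\eps_j}V_{\eps_j}\Lambda_j\psi$ and $I_{\eps_j}\bar\Lambda_jV\psi$ lie within $\eta+o(1)$ of $U\chi_\psi$. So $\|\bar\Lambda_j^{-1}V_{\eps_j}\Lambda_j\psi-V\psi\|\le2\eta+o(1)$. By \eqref{eq:reverse}, the operator $\bar\Lambda_j^{-1}V_{\eps_j}\Lambda_j$ lies in $\cR_{3\eta}$ for large $j$.
\end{proof}

The second test will combine the information from the two extrema of $W$. We write $B(\cdot)$ for the algebra of bounded operators and ${\rm U}(\cM)$ for the unitary group of a von Neumann algebra $\cM$. Tensor products of von Neumann algebras are understood to be weakly closed.

\begin{lemma}\label{lem:tensor}
Let $\mathfrak H_1,\mathfrak H_2$ be separable Hilbert spaces with $\dim\mathfrak H_1=\infty$. Let $\mathcal G$ be a closed group of unitary operators of $\mathfrak H_1\otimes\mathfrak H_2$ containing ${\rm U}(B(\mathfrak H_1)\otimes1)$. Let $\mathfrak a$ be the complex span of the bounded self-adjoint $Z$ such that $e^{\ii tZ}\in\mathcal G$ for all $t$. Let $\cA\subset B(\mathfrak H_2)$ be the von Neumann algebra generated by the matrix entries $Z_{\xi,\xi'}$, where $Z\in\mathfrak a$ and $\xi,\xi'\in\mathfrak H_1$ are orthonormal. Then $\mathcal G\supset{\rm U}(B(\mathfrak H_1)\otimes\cA)$.
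\end{lemma}

\begin{proof}
By the product and commutator formulas, $\mathfrak a$ is a Lie algebra, and all its self-adjoint elements generate subgroups of $\mathcal G$. Its self-adjoint part is closed under bounded strong limits.

Let $\pi,\pi'$ be the projections onto $\xi\otimes\mathfrak H_2$ and $\xi'\otimes\mathfrak H_2$. Then $[\pi,[\pi',Z]]=-\pi Z\pi'-\pi'Z\pi$, and another bracket with $\pi$ separates the two terms. Hence $Z_{\xi,\xi'}$ belongs to
\[
\cA_0=\{A\mid |\xi\rangle\langle\xi'|\otimes A\in\mathfrak a\}.
\]
By conjugation, $\cA_0$ does not depend on the orthonormal pair. It is a unital $*$-algebra because, for an orthonormal triple,
\[
\big[\,|\xi\rangle\langle\xi'|\otimes A,\ |\xi'\rangle\langle\xi''|\otimes A'\,\big]=|\xi\rangle\langle\xi''|\otimes AA' .
\]
For self-adjoint $A\in\cA_0$, a bracket with $|\xi'\rangle\langle\xi|\otimes1$ gives $(|\xi\rangle\langle\xi|-|\xi'\rangle\langle\xi'|)\otimes A\in\mathfrak a$. Letting $\xi'$ run through an orthonormal sequence, we get $|\xi\rangle\langle\xi|\otimes A\in\mathfrak a$. So $\mathfrak a$ contains the algebraic tensor product of the finite-rank operators with $\cA_0$. By Kaplansky's density theorem it contains every self-adjoint element of $B(\mathfrak H_1)\otimes\cA$. Every unitary of this algebra is $e^{\ii Z}$ for such an element $Z$.
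\end{proof}

\section{Application to the rotor}\label{sec:rotor}

\subsection{Controllability of the limit system}
We define a von Neumann algebra $\cM_0$ on $\mathfrak H$. If $a\ne b$, it consists of the operators $A\otimes1$, where $A\in B(L^2(\R^2))$ commutes with the action of $\Gamma$ on $y$. If $a=b$, we put $y=\rho(-\cos\gamma,\sin\gamma)$, $\theta=\alpha+\gamma$, and multiply functions by $\sqrt\rho$. This identifies $\mathfrak H$ with $L^2(\R_+,d\rho)\otimes L^2(\T^2)$, and $L=y_1p_2-y_2p_1$ with $m-k$. We then set
\[
\cM_0=B(L^2(\R_+))\otimes\cA_+,\qquad\cA_+=\{\text{bounded functions of }|k-m|\}.
\]

\begin{proposition}\label{prop:local}
One has ${\rm U}(\cM_0)\subset\cB$.
\end{proposition}

The main work is to obtain non-quadratic directions. If $a\neq b$, let $\cF$ be the space of real $\Gamma$-invariant polynomials in $y$ that are divisible by $y_1^2y_2^2$. If $a=b$, let $\cF=\rho^2\,\R[\rho^2,L^2]$. Polynomials in $y$, or in $(\rho^2,L^2)$, are regular as soon as they belong to $\fL$.

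\begin{lemma}\label{lem:poly}
One has $\cF\subset\fL$.
\end{lemma}

\begin{proof}[Proof for $a=b$]
Here $\langle dW,dW\rangle=a(2W-W^2)$, so \eqref{eq:kicks} gives $e^{\ii sW^2/\eps^4}\in\cS$ for $s\ge0$. Thus $\cost(-\rho^4)=0$, and $\rho^4\in\fL$ by Lemma \ref{lem:sign}. For $f,f'\in\cF\cap\fL$, the double bracket with $P$ gives
\begin{equation}\label{eq:radial}
\partial_\rho f\,\partial_\rho f'\in\fL .
\end{equation}
In particular $\rho^6\in\fL$.

We have $P=a(-\partial_\rho^2+(L^2-\frac14)\rho^{-2})$, and $[P,\rho^{j+1}]$ is a nonzero multiple of $D_j=\rho^j\partial_\rho+\frac j2\rho^{j-1}$. For functions $A,A'$ of $\rho$, modulo a function of $\rho$,
\[
[D_j,-\partial_\rho A\partial_\rho+L^2A']
=-\partial_\rho\big(\rho^j\partial_\rho A-2j\rho^{j-1}A\big)\partial_\rho+L^2\rho^j\partial_\rho A' .
\]
Starting from $(A,A')=(1,\rho^{-2})$, two brackets with $D_3$ give $(24\rho^4,0)$. One bracket with $D_5$ gives $(-10\rho^4,-2\rho^2)$. By homogeneity,
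\[
5[D_3,[D_3,P]]+12[D_5,P]=a\rho^2(-24L^2+{\rm const}).
\]
Hence $\rho^2L^2\in\fL$. Taking $f'=\rho^4$ or $f'=\rho^2L^2$ in \eqref{eq:radial} multiplies a monomial $f$ by a nonzero multiple of $\rho^2$ or $L^2$. Starting from $\rho^2$, we obtain all of $\cF$.
\end{proof}

\begin{proof}[Proof for $a\ne b$]
Under conjugation by $G$, each of $\cV_1,\cV_2$ splits according to the bidegree in $(y_1,p_1)$ and $(y_2,p_2)$. The summands are irreducible, nontrivial and pairwise non-isomorphic. So $\fL\cap\cV_j$ is a sum of some of them.

\textbf{Step 1: an element $Z\in\cV_2\oplus\cZ$ of finite cost lies in $\mathfrak n:=(\fL\cap\cV_2)\oplus\cZ$.}
Let $\cV'$ be the invariant complement of $\fL\cap\cV_2$ in $\cV_2$. After subtracting an element of $\fL$, we may assume $Z=Z'+Z''$ with $Z'\in\cV'$ and $Z''\in\cZ$. Suppose $Z'\neq0$. Its $G$-orbit is unbounded, since ${\rm SL}_2(\R)^2$ has no nontrivial bounded finite-dimensional representation. Conjugate $Z$ so that the norm of the first term tends to infinity, and divide by this norm. The costs tend to $0$, and a subsequence converges to a nonzero element of $\cV'$. This element lies in $\fL$ by Lemmas \ref{lem:cost} and \ref{lem:sign}, a contradiction.

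\textbf{Step 2: approximate inverses.}
Treat $\eps$ as a formal variable with $\eps^3=0$. Since $\ii[\cV_1,\cV_1]\subset\cV_2\oplus\cZ$, the operators
\[
S\exp(-\ii\eps Z_1-\ii\eps^2Z_2),\qquad S\in G,\quad Z_1\in\cV_1,\quad Z_2\in\cV_2\oplus\cZ,
\]
acting on $\cD[\eps]/(\eps^3)$, form a finite-dimensional Lie group $\hat G$. It has the normal subgroup $N=\exp(-\ii\eps^2\mathfrak n)$. Let $\Sigma$ be the semigroup of those $\mathbf g\in\hat G$ for which there are $C$ and $V_\eps\in\cR_{C\eps^2}$ with $V_\eps^\eps\varphi=\mathbf g\varphi+O(\eps^3)$ for all $\varphi\in\cD$. By Lemma \ref{lem:cost}(c) and Step 1,
\begin{equation}\label{eq:loops}
\exp(-\ii\eps^2Z_2)\in\Sigma\ \Longrightarrow\ Z_2\in\mathfrak n .
\end{equation}
Put $\hat H=P+\eps P_1+\eps^2P_2$. By \eqref{eq:kicks} and \eqref{eq:dyson}, $\Sigma$ contains $e^{-\ii sw}$ for $s\in\R$ and $e^{-\ii t(\hat H+w)}$ for $t\ge0$.

The projection $\Sigma_0$ of $\Sigma$ to $G$ is dense, because $e^{-\ii t(P+w)}$ stays in a compact torus. It has nonempty interior by Krener's theorem, which states this for the attainable set of any bracket-generating family \cite{J}. For $S\in G$, the open set $S({\rm int}\,\Sigma_0)^{-1}$ therefore meets $\Sigma_0$. So $\Sigma_0=G$.

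The element $\iota=e^{-\ii\pi O/2}\in G$ maps $\varphi(y,\theta)$ to $-\varphi(-y,\theta)$. It has square $1$ and acts as $-1$ on $\cV_1$. Given $\mathbf g\in\Sigma$, choose $\mathbf g'\in\Sigma$ such that $\mathbf g'\mathbf g$ projects to $\iota$. In $(\mathbf g'\mathbf g)^2$ the terms of order $\eps$ cancel, so $(\mathbf g'\mathbf g)^2\in N$ by \eqref{eq:loops}. Thus $\mathbf g^{-1}\in\Sigma N$, and $\Sigma N$ is a group.

This group contains the one-parameter groups of $w$ and $\hat H+w$. Hence it contains $\exp(-\ii\mathfrak k)$, where $\mathfrak k$ is the Lie algebra generated by $w$ and $\hat H$. Lemma \ref{lem:cost}(c), Lemma \ref{lem:sign} and \eqref{eq:loops} now give
\begin{equation}\label{eq:leading}
\eps Z_1+\eps^2Z_2\in\mathfrak k\ \Longrightarrow\ Z_1\in\fL,
\qquad\qquad
\eps^2Z_2\in\mathfrak k\ \Longrightarrow\ Z_2\in\mathfrak n .
\end{equation}

\textbf{Step 3: an explicit bracket.}
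Consider the functions $f$ of $n$ that vanish to second order at $e_3$ and for which the expansion of $\eps^{-2}f$ lies in $\mathfrak k$. They form a vector space containing $W$. This space is stable under $(f,f')\mapsto\langle df,df'\rangle$, since $[[H,f],f']=-2\langle df,df'\rangle$. From $X_jn=n\times e_j$ we compute
\begin{align*}
W_1:=\langle dW,dW\rangle&=bn_1^2+an_2^2,\\
\langle dn_3,dn_1\rangle&=-bn_1n_3-q_1n_2^2+q_2n_1n_2,\\
\langle dn_3,dn_2\rangle&=-an_2n_3+q_1n_1n_2-q_2n_1^2 .
\end{align*}
So the space contains
\begin{multline*}
-\langle dW,dW_1\rangle+2(a+b)W_1-4abW\\
=2(a-b)(q_1n_1n_2^2-q_2n_1^2n_2)+2W(b^2n_1^2+a^2n_2^2)-2abW^2 .
\end{multline*}
Apply \eqref{eq:leading} and separate bidegrees. We get $y_1y_2^2\in\fL$ if $q_1\ne0$, and $y_1^2y_2\in\fL$ if $q_2\ne0$. If $q_1=q_2=0$, the leading term is quartic and its $y_1^2y_2^2$ coefficient is $a^2+b^2-ab>0$, so $y_1^2y_2^2\in\fL$.

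If two polynomials $f,f'$ in $y$ lie in $\fL$, their double bracket with $p_j^2\in\mathfrak g$ gives $\partial_jf\,\partial_jf'\in\fL$. Taking $f=f'$ cubic shows that $y_1^2y_2^2\in\fL$ in all cases. Taking $f'=y_1^2y_2^2$, we can multiply any monomial of $\cF\cap\fL$ by $y_1^2$ or $y_2^2$. Taking $f'$ cubic, we can multiply it by $y_j$ whenever $q_j\ne0$. This produces all of $\cF$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
If $a\ne b$, let $\chi_\nu$, $\nu\in\mathbf N^2$, be the product Hermite functions, and let $\Pi_\nu$ project onto $\chi_\nu\otimes L^2(\T)$. Write $\nu\sim\nu'$ if $\chi_\nu\chi_{\nu'}$ is $\Gamma$-invariant. If $a=b$, let $\chi_\nu$, $\nu=(j,\ell)$, be the $j$-th radial eigenfunction of $O$ for $|L|=\ell$, and let $\Pi_\nu$ project onto $\chi_\nu\otimes\ker(|L|-\ell)$. Write $\nu\sim\nu'$ if $\ell=\ell'$. In both cases $\cM_0$ is the direct sum, over the equivalence classes, of the full operator algebras on the closed spans of the $\chi_\nu$.

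Let $f\in\cF$. Average it over the torus generated by $p_1^2+y_1^2$ and $p_2^2+y_2^2$ if $a\ne b$, and over the circle generated by $O$ if $a=b$. We obtain
\[
\tilde f=\sum_\nu c_\nu(f)\Pi_\nu\in\fL,\qquad c_\nu(f)=\langle\chi_\nu,f\chi_\nu\rangle .
\]
The functionals $c_\nu$ are linearly independent on $\cF$. To see this, take a finite relation $\sum\lambda_\nu c_\nu=0$. If $a=b$, first isolate one value of $\ell$ with a polynomial in $L^2$. Then $\sum\lambda_\nu\chi_\nu^2$ is a positive weight times a polynomial $\mathsf q$. Testing with $f=y_1^2y_2^2\mathsf q$, or $f=\rho^2\mathsf q$, gives $\mathsf q=0$. The polynomial parts of the $\chi_\nu^2$ have distinct leading monomials, so all $\lambda_\nu$ vanish.

We can therefore make $\tilde f$ agree with a given $\Pi_\nu$ on any finite set of indices. Since $\cB$ is closed, $e^{\ii t\Pi_\nu}\in\cB$ for all $t$. So $\Pi_\nu$ is a regular element of $\fL$.

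If $\nu\sim\nu'$ are distinct, the same choice of test polynomial gives $f\in\cF$ with $\langle\chi_\nu,f\chi_{\nu'}\rangle\ne0$. The operator $[\Pi_\nu,[\Pi_{\nu'},f]]$ and its bracket with $\Pi_\nu$ span the Hermitian matrices supported at $(\nu,\nu')$ and $(\nu',\nu)$. Thus $\fL$ contains every self-adjoint element of $\cM_0$ with finitely many nonzero entries. Their exponentials lie in $\cB$ and are dense in ${\rm U}(\cM_0)$.
\end{proof}

\subsection{Focusing in small time}
We apply the field $u(t)=c(\tau-t)^{-2}$, with $c>0$, and stop before the time $\tau$. Put $h=\tau-t=\tau e^{-s}$. In the time $s\in[0,\infty)$ the equation becomes
\begin{equation}\label{eq:CK}
\ii\partial_s\psi=h^{-1}E\psi,\qquad E=h^2H+cW .
\end{equation}
Its propagator $\Lambda(s)$ belongs to $\cR_{\tau-h}$.

\subsubsection{The case $a\ne b$}
We identify functions on $S^2$ with functions of $n$ on $\SO$. Let $\cE_d$ be the span of the spherical harmonics of degree at most $d$.

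\begin{lemma}\label{lem:focus1}
There is a continuous map $\theta_+:\{W<2\}\to\T$ satisfying
\begin{equation}\label{eq:equiv}
\theta_+(e^{t\hat e_3}gRg^{-1})=t+\det(g)\,\theta_+(R)\qquad(t\in\R,\ g\in\Gamma)
\end{equation}
with the following property. For all $d\in\mathbf N$ and $\eta>0$ there are $\eps_j\to0$, $\Lambda_j\in\cR_\eta$ and a $\Gamma$-equivariant isometry $\Omega:\cE_d\to L^2(\R^2)$ such that
\[
\limsup_j\big\|I_{\eps_j}\Lambda_j(\varphi e^{\ii m\theta_+})-(\Omega\varphi)e^{\ii m\theta}\big\|\le\eta\|\varphi\|
\qquad(\varphi\in\cE_d,\ |m|\le d).
\]
\end{lemma}

\begin{proof}
For a family of operators $A(s)$ put $\mathbf DA=\partial_sA+\ii h^{-1}[E,A]$. If $\psi$ solves \eqref{eq:CK}, then $(\partial_s+\ii h^{-1}E)(A\psi)=(\mathbf DA)\psi$. Fix smooth functions $\Xi_m$ on $\SO$ that equal $e^{\ii m\theta}$ near $\{W=0\}$, with $\Xi_0=1$.

\textbf{Step 1: a propagation observable.}
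On $L^2(S^2)$ consider the skew-symmetric operator $Y=\sin\beta\,\partial_\beta+\cos\beta$. We have $|\langle\phi,Y\phi\rangle|\le C\|\sqrt W\phi\|\,\|\nabla\phi\|$. So we can fix $c$, depending only on $Q$, such that for all $h>0$ the self-adjoint elliptic operator
\[
F=E-\tfrac{\ii}2hY\qquad\text{satisfies}\qquad\tfrac12E\le F\le\tfrac32E .
\]
Using $\partial_sh=-h$ and $[W,Y]=-(2W-W^2)$, we find
\[
\mathbf DF+F=h^2\big(\tfrac12[H,Y]-H\big)+\tfrac c2W^2 .
\]
The operator in parentheses is real, symmetric and of second order. Its principal symbol vanishes at $n=e_3$, because $\sin\beta\,\partial_\beta=(1-|x|^2/4)\,x\cdot\partial_x$. Hence
\begin{equation}\label{eq:err}
|\langle\phi,(\mathbf DF+F)\phi\rangle|\le C\big(h^2\|\sqrt W\nabla\phi\|\,\|\nabla\phi\|+h^2\|\phi\|^2+\|W\phi\|^2\big).
\end{equation}

Let $s_0>0$ and $\tau e^{-s_0}\le\lambda_0\le1$. For $s\ge s_0$ put
\[
\lambda=\lambda_0e^{s_0-s}\ge h,\qquad J(s)=(1+F/\lambda)^{-1}.
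\]
The constants $C$ below do not depend on $s,s_0,\tau,\lambda_0$. Let $\phi=J\psi$ with $\|\psi\|=1$. Then $\|\phi\|\le1$ and $\|F\phi\|\le\lambda$, so
\begin{equation}\label{eq:energy}
h^2\|\nabla\phi\|^2+c\|\sqrt W\phi\|^2\le2\lambda .
\end{equation}
The function $\sqrt W$ is Lipschitz, and integration by parts gives, in the sense of forms,
\[
\langle\sqrt W\phi,F\sqrt W\phi\rangle={\rm Re}\langle W\phi,F\phi\rangle+h^2\!\int\langle d\sqrt W,d\sqrt W\rangle|\phi|^2\le\lambda\|W\phi\|+Ch^2 .
\]
Since $F\ge E/2$, it follows that $\|W\phi\|+h\|\sqrt W\nabla\phi\|\le C\lambda$. The right side of \eqref{eq:err} is thus at most $C\lambda^{3/2}$. The symmetric operator $\mathbf DJ=-\lambda^{-1}J(\mathbf DF+F)J$ therefore has norm at most $C\lambda^{1/2}$.

By \eqref{eq:energy}, we also have $\|h[H,\Xi_m]J\|\le C\lambda^{1/2}$ for $|m|\le d$. So $\|\mathbf D(\Xi_mJ)\|\le C\lambda^{1/2}$, which is integrable in $s$. For $\varphi\in\cE_d$ and all $s\ge s_0$ we obtain
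\begin{equation}\label{eq:late}
\big\|\Lambda(s)^{-1}\Xi_mJ(s)\Lambda(s)\varphi-\Lambda(s_0)^{-1}\Xi_mJ(s_0)\Lambda(s_0)\varphi\big\|\le C\lambda_0^{1/2}\|\varphi\| .
\end{equation}

\textbf{Step 2: the interval $[0,s_0]$.}
Equation \eqref{eq:CK} is semiclassical with parameter $\tau$ and symbol $e^{-s}|\xi|^2+ce^sW$, where $|\xi|^2$ is the principal symbol of $H$. In terms of $\zeta=e^{-s}\xi$, its Hamiltonian flow $\Phi_s$ is the damped motion
\[
\dot R=2\zeta^\sharp,\qquad\nabla_s\zeta=-\zeta-c\,dW .
\]
The energy $\mathsf e=|\zeta|^2+cW$ has derivative $-2|\zeta|^2$. Let $R_s$ and $\mathsf e_s(R)$ be the position and energy of the trajectory that starts at rest from $R\in\{W<2\}$. Its momentum conjugate to $\theta$ is zero, so it projects to a damped motion on $S^2$. There, the only critical point of $W$ below the level $2$ is the nondegenerate minimum $e_3$. By LaSalle's principle and linearization, $\mathsf e_s(R)\to0$ exponentially, locally uniformly in $R$. So $R_s$ converges locally uniformly to a point $e^{\theta_+(R)\hat e_3}$. This defines the continuous map $\theta_+$, and \eqref{eq:equiv} holds because $K$ preserves the motion.

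For $A\in C_c^\infty(T^*\SO)$ and fixed $s$, Egorov's theorem \cite[Chapters 11 and 15]{Z} states that
\[
\Lambda(s)^{-1}{\rm Op}_\tau(A)\Lambda(s)={\rm Op}_\tau(A\circ\Phi_s)+O(\tau)
\]
in operator norm. Applied to a fixed $\varphi\in\cE_d$, the right side tends to $A(\Phi_s(\cdot,0))\varphi$ as $\tau\to0$. In particular $\Lambda(s)\varphi={\rm Op}_\tau(A)\Lambda(s)\varphi+o(1)$ if $A=1$ near the image of the zero section. Moreover $\|E\Lambda(s)\varphi\|$ stays bounded as $\tau\to0$, by Gronwall's lemma and $\mathbf DE=-2E+2cW$. We may thus insert such a cutoff next to $\Xi_m$ and $E$, and we get, as $\tau\to0$,
\begin{equation}\label{eq:early}
\Lambda(s_0)^{-1}\Xi_m\Lambda(s_0)\varphi\to\Xi_m(R_{s_0})\varphi,\qquad
\langle\Lambda(s_0)\varphi,E\Lambda(s_0)\varphi\rangle\to\int\mathsf e_{s_0}|\varphi|^2 .
\end{equation}
As $s_0\to\infty$, these limits tend to $e^{\ii m\theta_+}\varphi$ and $0$, by dominated convergence.

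\textbf{Step 3: compactness.}
Let $\eta'>0$. Choose first $\lambda_0$ small, then $s_0$ large, and then $\tau<\eta$ small. Since $(1-J)^2\le F/\lambda\le3E/(2\lambda)$, relations \eqref{eq:late} and \eqref{eq:early} give
\[
\big\|\Xi_mJ(s)\Lambda(s)\varphi-\Lambda(s)(\varphi e^{\ii m\theta_+})\big\|\le\eta'\|\varphi\|
\qquad(s\ge s_0,\ \varphi\in\cE_d,\ |m|\le d).
\]
Put $\eps=\sqrt h$. The ratio $\lambda/h$ does not depend on $s$. By \eqref{eq:energy}, the functions $I_\eps J(s)\Lambda(s)\varphi$ are bounded in $H^1_{\rm loc}(\R^2)$ and have bounded second moments. By Rellich's theorem they converge in $L^2$ along some sequence $s_j\to\infty$, for all $\varphi\in\cE_d$. The limit $\Omega'\varphi$ is linear and $\Gamma$-equivariant in $\varphi$, and $I_\eps\Xi_mJ\Lambda\varphi\to(\Omega'\varphi)e^{\ii m\theta}$.

The case $m=0$ shows that $\big|\|\Omega'\varphi\|-\|\varphi\|\big|\le\eta'\|\varphi\|$. For $\eta'<\min(1,\eta/2)$, the isometry $\Omega=\Omega'(\Omega'^*\Omega')^{-1/2}$ and the operators $\Lambda_j=\Lambda(s_j)$ have the required property.
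\end{proof}

For $a\neq b$, let $\cM_+$ be the algebra of operators of the form
\[
\varphi e^{\ii m\theta_+}\mapsto(A\varphi)e^{\ii m\theta_+}\qquad(\varphi\in L^2(S^2),\ m\in\mathbf Z),
\]
where $A\in B(L^2(S^2))$ commutes with $\Gamma$ and does not depend on $m$.

\subsubsection{The case $a=b$}
In Euler angles,
\[
\partial_\beta=\sin\gamma\,X_1+\cos\gamma\,X_2,\qquad
\frac{\cos\beta\,\partial_\gamma-\partial_\alpha}{\sin\beta}=\cos\gamma\,X_1-\sin\gamma\,X_2,\qquad
\partial_\gamma=X_3 .
\]
With $\mu=q_1/a$, the principal symbol of $H$ is therefore $a(\xi_\beta+\mu\sin\gamma\,\xi_\gamma)^2$ plus a quadratic form in $(\xi_\alpha,\xi_\gamma)$. We straighten the first term. Let $M_t=\exp\big(t(\sin\gamma\,\partial_\gamma+\frac12\cos\gamma)\big)$, a real unitary group on $L^2(\T^2)$. Define the real unitary map
\[
\cT:L^2(\SO)\to L^2(0,\pi)\otimes L^2(\T^2),\qquad
(\cT\psi)(\beta)=\sqrt{\sin\beta}\;M_{\mu\beta}\,\psi(\cdot,\beta,\cdot).
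\]
Since $H$ is real and symmetric,
\[
\cT H\cT^{-1}=-a\partial_\beta^2+H'(\beta),
\]
where $H'(\beta)$ is a second-order differential operator on $\T^2$ with coefficients $O(\sin^{-2}\beta)$. When $a=b$ we identify the two spaces through $\cT$, and we set $\cM_+=B(L^2(0,\pi))\otimes\cA_+$.

\begin{lemma}\label{lem:focus2}
For each $\tau>0$ there are $\eps_j\to0$, $\Lambda_j\in\cR_\tau$ and an isometry $\Omega:L^2(0,\pi)\to L^2(\R_+)$, whose range is stable under complex conjugation, such that
\[
\limsup_j\|I_{\eps_j}\Lambda_j\chi-(\Omega\otimes1)\chi\|\le C_\chi\tau
\qquad\big(\chi\in C_c^\infty((0,\pi)\times\T^2)\big),
\]
with $C_\chi$ independent of $\tau$.
\end{lemma}

\begin{proof}
Take $c=1/(9a)$ in \eqref{eq:CK}, and consider the Hamilton--Jacobi equation
\[
\partial_s\Theta+ah(\partial_\beta\Theta)^2+cW/h=0,\qquad\Theta(0,\cdot)=0 .
\]
Its characteristics $\beta_s(r)$ satisfy $\dot\beta=2ah\,\partial_\beta\Theta$, hence $\ddot\beta+\dot\beta+\frac29\sin\beta=0$ with $\beta_0=r$ and $\dot\beta_0=0$. They do not depend on $\tau$. Variation of constants gives
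\begin{equation}\label{eq:volterra}
\beta_s=(2e^{-s/3}-e^{-2s/3})r+\frac23\int_0^s\big(e^{-(s-t)/3}-e^{-2(s-t)/3}\big)(\beta_t-\sin\beta_t)\,dt .
\end{equation}
The $r$-derivative of \eqref{eq:volterra} is a Volterra equation with nonnegative kernel, so $\partial_r\beta_s\ge2e^{-s/3}-e^{-2s/3}>0$. Thus $\beta_s$ is a diffeomorphism of $[0,\pi]$, and $\Theta$ is smooth for all $s$, with $\Theta(s,0)=0$.

Let $r$ range in a compact subset of $[0,\pi)$. Decay of the energy and linearization give $\beta_s=O(e^{-\nu s})$ for every $\nu<1/3$. Then \eqref{eq:volterra} and Gronwall's lemma give $\partial_r^l\beta_s=O(e^{-s/3})$, and hence $\partial_r^l(\beta_s-\sin\beta_s)=O(e^{-s})$, for all $l$. Inserting this in \eqref{eq:volterra} and in its $s$-derivative, we obtain smooth functions $f_1,f_2$ on $[0,\pi)$ such that
\begin{equation}\label{eq:asym}
\beta_s=\eps f_1+\eps^2f_2+O(\eps^3),\qquad
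\dot\beta_s+\tfrac13\sin\beta_s=-\tfrac13\eps^2f_2+O(\eps^3),\qquad\eps=e^{-s/3}.
\end{equation}
These expansions may be differentiated in $r$. Moreover $f_1(0)=0$ and $f_1'\ge2$.

Define $\chi_s$ by $\chi_s(\beta_s(r))=(\partial_r\beta_s)^{-1/2}\chi(r)$. It solves the transport equation associated with $\Theta$, so
\[
(\ii\partial_s-h^{-1}E)(e^{\ii\Theta}\chi_s)=-he^{\ii\Theta}H\chi_s .
\]
By \eqref{eq:asym}, $\sin\beta$ is comparable to $\eps$ on the support of $\chi_s$, and $\|H\chi_s\|\le C_\chi\eps^{-2}$. As $h\eps^{-2}=\tau e^{-s/3}$, Duhamel's formula gives
\[
\sup_{s\ge0}\|\Lambda(s)\chi-e^{\ii\Theta}\chi_s\|\le3C_\chi\tau .
\]

We now apply $e^{\ii W/(6ah)}\in\cS$, which changes the phase into $\tilde\Theta=\Theta+W/(6ah)$. By \eqref{eq:asym} and $h=\tau\eps^3$,
\[
\partial_r\big(\tilde\Theta(s,\beta_s(r))\big)=\frac{\dot\beta_s+\frac13\sin\beta_s}{2ah}\,\partial_r\beta_s\longrightarrow-\frac{f_2f_1'}{6a\tau}
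\]
locally uniformly on $[0,\pi)$. So $\tilde\Theta(s,\beta_s(r))$ converges locally uniformly to a real function $\Theta_\infty(r)$. Define
\[
(\Omega\phi)(f_1(r))=e^{\ii\Theta_\infty(r)}f_1'(r)^{-1/2}\phi(r),
\]
and $\Omega\phi=0$ outside the interval $f_1((0,\pi))$. The range of $\Omega$ is the $L^2$ space of this interval. On the support of $\chi_s$ we have $|x|/\beta\to1$, $\sin\beta/\beta\to1$ and $M_{\mu\beta}\to1$. Hence $I_\eps(e^{\ii\tilde\Theta}\chi_s)\to(\Omega\otimes1)\chi$. We take $\Lambda_j=e^{\ii W/(6ah)}\Lambda(s)$ and $\eps_j=e^{-s/3}$ at $s=j$.
\end{proof}

\subsubsection{The return}

\begin{proposition}\label{prop:north}
For every $Q$, one has ${\rm U}(\cM_+)\subset\cS$.
\end{proposition}

\begin{proof}
We verify the hypothesis of Lemma \ref{lem:return}, with $U\in{\rm U}(\cM_0)\subset\cB$.

Let $a\ne b$. By density, it suffices to treat $V$ given by a unitary $A$ that commutes with $\Gamma$ and preserves $\cE_d$ for all large $d$. Take $\Omega$ from Lemma \ref{lem:focus1}. The maps $\Omega$ and $\bar\Omega A$ are $\Gamma$-equivariant isometries on the finite-dimensional space $\cE_d$. So $\bar\Omega A=U_0\Omega$ for a unitary $U_0$ of $L^2(\R^2)$ that commutes with $\Gamma$. Put $U=U_0\otimes1$. For $\psi=\varphi e^{\ii m\theta_+}$, with $\varphi\in\cE_d$ of norm one and $|m|\le d$, put $\chi_\psi=(\Omega\varphi)e^{\ii m\theta}$. Lemma \ref{lem:focus1}, applied to $(\varphi,m)$ and to $(\overline{A\varphi},-m)$, gives the two required inequalities.

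Let $a=b$, $V\in{\rm U}(\cM_+)$, and let $F$ be finite. Approximate $\psi$ and $\overline{V\psi}$, $\psi\in F$, by functions in $C_c^\infty((0,\pi)\times\T^2)$, and then take $\tau$ small in Lemma \ref{lem:focus2}. Write $\Omega$ for $\Omega\otimes1$. Since $\Omega$ and $\bar\Omega$ have the same range, $U=\bar\Omega V\Omega^*+1-\Omega\Omega^*$ belongs to ${\rm U}(\cM_0)$. The two inequalities hold with $\chi_\psi=\Omega\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{THE_main}}\label{sec:proof}
\textbf{Step 1: statement (i).}
If the rotor is not axial, $H$ and $H_z$ commute with $K$. So $\cU$ contains all propagators, including $e^{-\ii TH}$. If it is axial, then $H=H_0+(Q_{33}-a)k^2$ with $H_0=-a\sum X_j^2$. The bi-invariant operator $H_0$ and the function $H_z=-R_{33}$ commute with $K$, and $k^2$ commutes with both. Hence $e^{\ii TH}\Upsilon^u_T$ is unchanged when $H$ is replaced by $H_0$ throughout, and it belongs to $\cU$.

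\medskip
In Steps 2--4 we prove that $\cU\subset\cS$. Let $\sigma(R)=e^{\pi\hat e_2}R$. Composition with $\sigma$ commutes with $H$ and changes $n$ into $-n$. It thus conjugates $\Upsilon^u_t$ to $\Upsilon^{-u}_t$. By Proposition \ref{prop:north}, the closed group $\mathcal G=\cS\cap\cS^{-1}$ contains ${\rm U}(\cM_+)$ and ${\rm U}(\cM_-)$, where $\cM_-=\sigma\cM_+\sigma^{-1}$. We apply Lemma \ref{lem:tensor} to $\mathcal G$ and use its notation $\mathfrak a$, $\cA$.

\medskip
\textbf{Step 2: the case $a\ne b$.}
The set $\Delta=\{n\ne\pm e_3\mid n_j>0\text{ whenever }q_j=0\}$ is connected and open. Up to a null set, it is a fundamental domain for $\Gamma$ in $S^2$. For $n\in\Delta$, let $r(n)$ be the point of $\SO$ above $n$ with $\theta_+=0$. The map $(n,\kappa)\mapsto\kappa(r(n))$ identifies
\[
L^2(\SO)=L^2(\Delta)\otimes L^2(K),\qquad K=\T\rtimes\Gamma,
\]
and $K$ acts by left translations. Let $\varrho$ be the right regular representation of $K$. Then $\cU={\rm U}(B(L^2(\Delta))\otimes\varrho(K)'')$, and \eqref{eq:equiv} gives $\cM_+=B(L^2(\Delta))\otimes\varrho(\Gamma)''$. So $\varrho(\Gamma)\subset\cA$, and it remains to show that $\varrho(\T)\subset\cA$.

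The map $\theta_-=-\theta_+\circ\sigma$ is continuous on $\{W>0\}$ and also satisfies \eqref{eq:equiv}. The algebra $\cM_-$ is defined like $\cM_+$, with $\theta_-$ in place of $\theta_+$. The difference $\omega=\theta_+-\theta_-$ is a continuous function of $n\in S^2\setminus\{\pm e_3\}$, and $\omega(gn)=\det(g)\omega(n)$.

The identifications built from $\theta_+$ and $\theta_-$ differ by the multiplication operator $n\mapsto\varrho(\omega(n))$. For orthonormal $\xi,\xi'\in L^2(\Delta)$, take the element of $\cM_-\subset\mathfrak a$ that reads $|\xi\rangle\langle\xi'|\otimes1$ in the second identification. In the first one, its $(\xi,\xi')$ entry is
\[
\iint|\xi(n)|^2|\xi'(n')|^2\,\varrho\big(\omega(n')-\omega(n)\big)\,dn\,dn' .
\]
Concentrating $\xi$ and $\xi'$ at two distinct points, we get $\varrho(\omega(n')-\omega(n))\in\cA$ for all $n,n'\in\Delta$.

Suppose that $\omega$ were constant on $\Delta$. It would take at most two values on a dense subset of the connected set $S^2\setminus\{\pm e_3\}$, so it would be constant there. Then $\theta_+$ would extend continuously to $\SO$, and $(n,\theta_+)$ would be a homeomorphism onto $S^2\times\T$. This is impossible, since $\pi_1(\SO)$ is finite. So the differences $\omega(n')-\omega(n)$ fill a nontrivial arc, which generates $\T$. Hence $\cU\subset\cS$.

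\medskip
\textbf{Step 3: the axial case.}
Whenever $a=b$, the group $K$ acts only on the second factor of $L^2(0,\pi)\otimes L^2(\T^2)$. We must show that $\cA$ contains the commutant $K'$ of this action.

In Euler angles, $\sigma$ is the map $(\alpha,\beta,\gamma)\mapsto(\pi-\alpha,\pi-\beta,\gamma+\pi)$. Let $\varsigma$ be its action on $L^2(\T^2)$. Since $\varsigma M_t=M_{-t}\varsigma$, we have $(\cT\sigma\cT^{-1}\phi)(\beta)=M_{\mu\pi}\varsigma\,\phi(\pi-\beta)$. Consequently $\cA$ contains all bounded functions of the two operators
\begin{equation}\label{eq:two}
|k-m|\qquad\text{and}\qquad \mathsf B=(M_{\mu\pi}kM_{-\mu\pi}+m)^2 .
\end{equation}

In the axial case $\mu=0$. The group $K$ is generated by the translations of $\T^2$ and by the maps $(\alpha,\gamma)\mapsto(-\alpha,-\gamma)$ and $(\alpha,\gamma)\mapsto(\pi-\gamma,\pi-\alpha)$. So $K'$ consists of the bounded functions of $(k,m)$ that are invariant under $(k,m)\mapsto(-k,-m)$ and $(k,m)\mapsto(m,k)$. These are exactly the bounded functions of $(|k-m|,|k+m|)$. Thus $K'\subset\cA$.

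\medskip
\textbf{Step 4: the case $a=b$, $\mu\ne0$.}
Now $K$ is generated by the translations in $\alpha$ and the flip $(\alpha,\gamma)\mapsto(-\alpha,-\gamma)$. Split $L^2(\T^2)$ into blocks: the eigenspaces of $m$ with $m\ne0$, and the even and odd parts of $\ker m$. Each block reduces both operators \eqref{eq:two}. We claim that the blocks are irreducible, and that two distinct blocks are inequivalent unless they correspond to $m$ and $-m$. Such a pair is exchanged by the flip. By Schur's lemma, the claim implies that the commutant of \eqref{eq:two} is $K''$, and hence that $K'\subset\cA$.

Put $c_\mu=\cosh\mu\pi$ and $s_\mu=\sinh\mu\pi\ne0$. The relations $[\sin\gamma\,\partial_\gamma,\partial_\gamma]=-\cos\gamma\,\partial_\gamma$ and $[\sin\gamma\,\partial_\gamma,\cos\gamma\,\partial_\gamma]=-\partial_\gamma$ give
\[
M_{\mu\pi}kM_{-\mu\pi}=c_\mu k-\tfrac12s_\mu(k\cos\gamma+\cos\gamma\,k).
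\]
Fix $m$. In the basis $v_j=e^{\ii(m\alpha+j\gamma)}$, the matrix of $\mathsf B$ is symmetric and pentadiagonal. With $t_j=-s_\mu(2j+1)/4\ne0$, its entries are
\begin{gather*}
\mathsf B_{j,j}=(c_\mu j+m)^2+\tfrac18s_\mu^2(4j^2+1),\\
\mathsf B_{j,j+1}=t_j\big(c_\mu(2j+1)+2m\big),\qquad
\mathsf B_{j,j+2}=t_jt_{j+1}.
\end{gather*}

Let $m\ne0$, and let a bounded operator $A$ on this block commute with \eqref{eq:two}. For $l\ge2$, it preserves ${\rm span}\{v_{m+l},v_{m-l}\}$ and commutes with the compression of $\mathsf B$ to this plane. The compression is diagonal, and its two entries differ by $ml\,(4c_\mu(c_\mu+1)+2s_\mu^2)\ne0$. So $Av_j=\lambda_jv_j$ for $j\ge m+2$. Since $\mathsf B_{j,j+1}\ne0$ for large $j$, the $\lambda_j$ are eventually equal to some $\lambda$. Now use $(A-\lambda)\mathsf Bv_j=\mathsf B(A-\lambda)v_j$ and $\mathsf B_{j-2,j}\ne0$. Downward induction on $j$ gives $A=\lambda$.

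On the two blocks with $m=0$, the operator $|k|$ has simple spectrum. So $A$ is diagonal in the basis $v_j\pm v_{-j}$, and the same induction applies. Thus all blocks are irreducible.

Finally, the odd block is the only one on which $|k-m|$ is injective. In every other block its kernel is spanned by $v_m$, so $\mathsf B_{m,m}$ is a unitary invariant of the block. This number is strictly increasing in $|m|$. The claim follows.

\medskip
\textbf{Step 5: the global phase and the time $T$.}
Define $\cS_0$ like $\cS$, but without the free phase $e^{\ii\vartheta}$. It is a closed semigroup. By Steps 2--4 and compactness of the circle, each $V\in\cU$ has a unimodular multiple in $\cS_0$.

Let $V\in\cS_0\cap\cU$, and choose $\vartheta$ with $e^{\ii\vartheta}V^{-1}\in\cS_0$. Then $e^{\ii\vartheta}\in\cS_0$. Its positive powers approximate $e^{-\ii\vartheta}$, so $V^{-1}\in\cS_0$. Hence $\cS_0\cap\cU$ is a closed group, and it contains all commutators of $\cU$. The tensor decompositions above show that $\cU$ is a product of unitary groups of infinite-dimensional Hilbert spaces. Finite products of finite-dimensional special unitary groups are dense in it, so its commutator subgroup is dense. Therefore $\cU\subset\cS_0$.

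Given $V\in\cU$, take $t_j\to0$ and controls $u_j$ with $\Upsilon^{u_j}_{t_j}\to V$ strongly. Extend $u_j$ by zero to $[0,T]$. Then $\Upsilon^{u_j}_T=e^{-\ii(T-t_j)H}\Upsilon^{u_j}_{t_j}\to e^{-\ii TH}V$. By \eqref{eq:L1}, the $u_j$ may be replaced by polynomials. This proves (ii).\qed

\subsection{Proof of Proposition \ref{PRO_complement}}
(a) The condition is necessary by Theorem \ref{THE_main}(i). If it holds, the map $\psi_0\circ\kappa\mapsto\psi_1\circ\kappa$ extends to a $K$-equivariant unitary map between the two cyclic subspaces. Since $K$ is compact, each irreducible representation occurs in them with the same finite multiplicity. Their orthogonal complements are therefore equivalent as well, and the map extends to an element of $\cU$. Theorem \ref{THE_main}(ii) concludes the proof.

(b) The map $(k,m)\mapsto(|k-m|,|k+m|)$ is injective on $\{|k|\le m\}$. By Step 3, $\cU$ restricts onto the full product of the unitary groups of the corresponding spaces $\cH_{k,m}$. Each of these spaces is invariant under $e^{-\ii TH}$, so Theorem \ref{THE_main}(ii) applies.

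(c) If $Q$ has simple eigenvalues, the elements of $\Gamma$ are diagonal in a principal frame. If moreover $\delta$ has three nonzero components in that frame, then $\Gamma=\{1\}$, and $\cU$ is the product of the unitary groups of the $\cH_m$. For every other rotor, $Q$ has an eigenvector orthogonal to $\delta$. The reflection $g$ along this vector belongs to $\Gamma$. The map $R\mapsto gRg^{-1}$ then commutes with $H$ and $H_z$, and it exchanges $\cH_m$ and $\cH_{-m}$.\qed

\section{Conclusion}
For a polar rigid rotor on $\SO$ in one linearly polarized field, the symmetries in $K$ are the only obstruction to approximate control of the propagator in the interaction picture, whatever the time horizon. The result is qualitative. It concerns the $L^2$ norm and allows arbitrarily large fields. It does not give the approximation in higher Sobolev norms that \cite{CP} obtains in large time, nor a bound on the amplitude needed for a given time and accuracy.

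\begin{thebibliography}{99}\small

\bibitem{AKP} A.~Agrachev, B.~Kazandjian and E.~Pozzoli, \emph{Good Lie brackets for classical and quantum harmonic oscillators}, arXiv:2503.11307.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden and M.~Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim. 20 (1982), 575--597.

\bibitem{BCT} K.~Beauchard, J.-M. Coron and H.~Teismann, \emph{Minimal time for the approximate bilinear control of Schr\"odinger equations}, Math. Methods Appl. Sci. 41 (2018).

\bibitem{BP1} K.~Beauchard and E.~Pozzoli, \emph{Examples of small-time controllable Schr\"odinger equations}, arXiv:2407.05698.

\bibitem{BP2} K.~Beauchard and E.~Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{BBS} I.~Beschastnyi, U.~Boscain and M.~Sigalotti, \emph{An obstruction to small-time controllability of the bilinear Schr\"odinger equation}, J. Math. Phys. 62 (2021), 032103.

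\bibitem{BBM} I.~A. Bizyaev, A.~V. Borisov and I.~S. Mamaev, \emph{The Hess--Appelrot case and quantization of the rotation number}, Regul. Chaotic Dyn. 22 (2017), 180--196.

\bibitem{BCS} U.~Boscain, M.~Caponigro and M.~Sigalotti, \emph{Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum}, J. Differential Equations 256 (2014), 3524--3551.

\bibitem{BPS} U.~Boscain, E.~Pozzoli and M.~Sigalotti, \emph{Classical and quantum controllability of a rotating symmetric molecule}, SIAM J. Control Optim. 59 (2021), 156--184.

\bibitem{BCC} N.~Boussa\"id, M.~Caponigro and T.~Chambrion, \emph{Small time reachable set of bilinear quantum systems}, Proc. 51st IEEE Conference on Decision and Control (2012), 1083--1087.

\bibitem{BDP} R.~Buffe, A.~Duca and H.~Parada, \emph{Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings}, arXiv:2610.29952.

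\bibitem{Ca} P.~Caldirola, \emph{Forze non conservative nella meccanica quantistica}, Nuovo Cimento 18 (1941), 393--400.

\bibitem{CP} T.~Chambrion and E.~Pozzoli, \emph{Single-input perturbative control of a quantum symmetric rotor}, arXiv:2202.04689.

\bibitem{CP2} T.~Chambrion and E.~Pozzoli, \emph{Small-time bilinear control of Schr\"odinger equations with application to rotating linear molecules}, Automatica 153 (2023); arXiv:2207.03818.

\bibitem{DG} J.~Derezi\'nski and C.~G\'erard, \emph{Scattering Theory of Classical and Quantum $N$-Particle Systems}, Springer, 1997.

\bibitem{DN} A.~Duca and V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, arXiv:2101.12103.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{F} G.~B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

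\bibitem{J} V.~Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{KR} R.~V. Kadison and J.~R. Ringrose, \emph{Fundamentals of the Theory of Operator Algebras}, vols. I--II, Academic Press, 1983--1986.

\bibitem{Ka} E.~Kanai, \emph{On the quantization of the dissipative systems}, Progr. Theoret. Phys. 3 (1948), 440--442.

\bibitem{KLS} C.~P. Koch, M.~Lemeshko and D.~Sugny, \emph{Quantum control of molecular rotation}, Rev. Mod. Phys. 91 (2019), 035005.

\bibitem{L} M.~Leibscher, E.~Pozzoli, C.~P\'erez, M.~Schnell, M.~Sigalotti, U.~Boscain and C.~P. Koch, \emph{Complete controllability despite degeneracy: quantum control of enantiomer-specific state transfer in chiral molecules}, arXiv:2010.09296.

\bibitem{Pa} H.~Parada, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces}, arXiv:2610.29940.

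\bibitem{P} E.~Pozzoli, \emph{Classical and quantum controllability of a rotating asymmetric molecule}, Appl. Math. Optim. 85 (2022); arXiv:2108.01943.

\bibitem{Z} M.~Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.

\end{thebibliography}
\end{document}
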